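# A Sharp Smoothing Threshold for Maximal Margin Hyperplanes as Best Fits to Parzen Classifiers on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong and Koller scored a separating hyperplane by how far it is from the Bayes optimal boundary of a Gaussian Parzen window estimate. They showed that, for fixed data, the maximal margin hyperplane scores best as the smoothing parameter $\sigma$ tends to zero. We determine how much smoothing this conclusion survives on random data. We draw $n$ points from a positive Lipschitz density on a convex body of fixed dimension $D\ge2$, label them by a hyperplane through its interior, and let $\sigma\to0$ as $n\to\infty$. With probability tending to one, the best fit has essentially maximal margin if $\sigma\ll n^{-2/(D+1)}$, and has margin exactly zero if $\sigma\gg n^{-2/(D+1)}$. At the threshold only these two outcomes occur, and we find their limiting probabilities. Every choice of $\sigma$ that makes the density estimate consistent lies above the threshold. Above it, provided $\sigma\ln n\to0$, the test error of the best fit multiplied by $n$ converges to a Gamma$(D,1)$ law, and its mean is asymptotically strictly larger than that of the maximal margin hyperplane.

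## 1 Introduction

Maximizing the margin is usually justified by bounds on the risk [10]. Tong and Koller [8] proposed a justification through density estimation. They estimate each class with Gaussian Parzen windows of width $\sigma$, and score a separating hyperplane by the largest difference, along it, between the two estimated joint densities. On a fixed training set, a hyperplane scores at least as well as each competitor in the limit $\sigma\to0$ exactly when its margin is maximal.

Later work found the same limit for other criteria. Tong and Koller [9] used the probability of error under the estimated distribution. Pavlidis *et al.* [6] used the integral of the estimated density over the hyperplane. These theorems also hold the data fixed. The arguments compare one Gaussian tail with $n$ others, and so they need $\sigma$ to be smaller than the margin. A useful density estimate needs much more smoothing than that. Tong and Koller [8] close by asking what larger smoothing parameters do, and whether sending $\sigma$ to zero is the best choice.

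In this paper we study these questions for the score of [8], when the data have a density that is positive across the class boundary. The margin is then of order $1/n$. We show that the theorem of [8] extends far beyond this scale, up to $\sigma$ of order $n^{-2/(D+1)}$, and no further. At that order, two points of one class begin to fall within about $\sigma$ of each other and of the boundary. A single such pair, if tight enough, takes the margin of the best fit from essentially maximal to zero. Consistent density estimation requires $\sigma\gg n^{-1/D}$, which is larger still. So in this model no smoothing parameter gives both a consistent density estimate and a best fit of positive margin.

We also identify the best fit above the threshold, for $\sigma=o(1/\ln n)$. It passes through exactly $D$ training points, and it has a strictly larger asymptotic expected test error than the maximal margin hyperplane. We know of no earlier analysis of this score in which $\sigma$ and $n$ vary together.¹

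¹ Several of our tools are borrowed. The perturbation argument of Section 5 follows Chatterjee's method for lower bounds on fluctuations [3]. Poisson limits for close pairs are classical [7]. The Gamma law of Lemma 7.1 is a Poisson version of the Beta law of Campi and Garatti [2] for random convex programs. Lemma 7.3 starts from the leave-one-out bound for support vectors [10].

## 2 The Setting

Fix $D\ge2$ and a compact convex set $\Omega\subset\mathbb R^D$ with the origin in its interior. Let $\rho$ be a probability density that is Lipschitz and strictly positive on $\Omega$, and zero elsewhere. The uniform density on a box or a ball is an example.

We write $x=(s,t)$ with $s\in\mathbb R^{D-1}$ and $t\in\mathbb R$, and call the $t$ direction vertical. The training points $x_i=(s_i,t_i)$, $i=1,\dots,n$, are drawn independently from $\rho$. Their labels are $y_i=\operatorname{sign}t_i$, so the true boundary is $Z_0=\{t=0\}$. Any hyperplane through the interior of $\Omega$ can be put in this position.

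Throughout, $\sigma=\sigma_n\to0$ is a deterministic sequence, and
$$F(z)=\sum_{i=1}^n y_i\,e^{-|z-x_i|^2/2\sigma^2}.$$
With Parzen estimates of the class densities and maximum likelihood priors, the Bayes optimal classifier is the sign of $F$.

**Definition 2.1** *For a hyperplane $Z$, let $score(Z)=\sup_{z\in Z}|F(z)|$, and let $margin(Z)$ be the distance from $Z$ to the nearest training point.*

Up to a factor independent of $Z$, this is the score of [8] with feature space $\mathbb R^D$.

**Definition 2.2** *Let $V$ be the set of oriented hyperplanes $w\cdot x+b=0$, $|w|=1$, with $y_i(w\cdot x_i+b)\ge0$ for all $i$. A* best fit *is a minimizer of the score over $V$. We write $Z^*$ for the maximal margin hyperplane and $\gamma$ for its margin.*

When both classes occur, $V$ is compact and the score is continuous, so a best fit exists. The strictly separating hyperplanes used in [8] are dense in $V$. Thus, if every best fit has margin zero, no strictly separating hyperplane is optimal, and the margins along any minimizing sequence tend to zero.

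We write *whp* for "with probability tending to one". Positive constants $c,C$ do not depend on $n$, and $n$ is always large. We put
$$\lambda_n=n^2\sigma^{D+1},\qquad L=\ln n,\qquad \delta=L^2/n,\qquad \tau=L^9/n,\qquad \zeta=e^{-L^2/3}.$$
Notice that $\zeta$ is smaller than every power of $1/n$.

Choose $r>0$ such that $\Omega$ contains the ball of radius $2r$ about the origin. For $u\le r$,
$$\operatorname{vol}\{x\in\Omega:\ \operatorname{dist}(x,\partial\Omega)\le u,\ |t|\le v\}\le Cuv. \tag{1}$$
Indeed, this set lies in $A\setminus(1-u/r)A$, where $A=\Omega\cap\{|t|\le v\}$.

**Lemma 2.3** *Let $K=K_n\to\infty$. Then whp every $Z\in V$ is the graph $t=a(s)$ of an affine function, with its positive side above, and $|a(s)|\le K(1+|s|)/n$.*

**Proof.** Split $\{|s|\le r\}$ into finitely many pieces of positive volume and diameter at most $r/2$. If $T\to\infty$, then whp each piece has over it a training point of each class with $|t_i|<T/n$.

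Write $Z$ as $w_Dt=a(s)$, with positive side $w_Dt>a(s)$. Then $y_ia(s_i)\le w_D|t_i|$ for all $i$. Let $N=\max_{|s|\le r}|a(s)|$. Since $a$ is $(N/r)$-Lipschitz, on some piece it has constant sign and absolute value at least $N/2$. Hence $N/2\le w_D|t_i|$ for a point with $0<|t_i|<T/n$.

As $w\ne0$, this forces $w_D>0$. Rescaling to $w_D=1$ gives $|a(s)|\le2T(1+|s|/r)/n$. Take $T=cK$. □

From now on $K=\min(L^{1/2},\sigma^{-1/2})$, and we identify $V$ with the polytope $\{a: y_ia(s_i)\le|t_i|\text{ for all }i\}$. Whp $n^{-2}\le\min_i|t_i|\le L/n$. So whp
$$n^{-2}\le\gamma\le\delta,\qquad |a(s)|\le\delta\ \text{ for all }a\in V\text{ and }|s|\le L. \tag{2}$$

## 3 Proof Outline

A single training point contributes at most 1 to $|F|$. The outcome depends on whether $|F|$ has a peak higher than 1 on the true boundary. We proceed in four steps.

1. We show that on a best fit of positive margin, the highest positive peak and the deepest negative peak of $F$ tie exactly.

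2. We show that whp no separating hyperplane has such a tie at a height bounded away from 1 from above. A high peak therefore forces margin zero.

3. We show that high peaks first come from pairs of points, whose number is of order $\lambda_n$. Without such pairs, the score is essentially a decreasing function of the margin. This gives the threshold (Theorem 6.6).

4. We show that above the threshold, for $\sigma L\to0$, the best fit moves as far from one peak as the data allow. It therefore solves a linear program, whose test error we compute (Theorem 7.4).

## 4 What does a positive margin require?

Let $Z\in V$ have unit normal $w$. At any $z\in Z$,
$$w\cdot\nabla F(z)=\sigma^{-2}\sum_i \operatorname{dist}(x_i,Z)\,e^{-|z-x_i|^2/2\sigma^2}. \tag{3}$$
The labels have disappeared because $Z$ separates the classes. So $F$ increases across $Z$ everywhere.

**Lemma 4.1** *If a best fit $Z$ has positive margin, then $\sup_ZF=\sup_Z(-F)$.*

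**Proof.** Both suprema are nonnegative, since $F$ vanishes at infinity. Suppose the first is larger. For small $u>0$, the translate $Z-uw$ still separates the data, and its score is still a positive maximum of $F$. Let this be attained at $z-uw$, with $z\in Z$. Applying (3) to the intermediate translates gives
$$score(Z-uw)=F(z-uw)<F(z)\le score(Z),$$
a contradiction. The other case is symmetric. □

For the rest of this section and all of Section 5, **we assume $\sigma\ge n^{-3/4}$**. We compare all separating hyperplanes with $Z_0$. Define
$$\varphi_i(s)=e^{-(|s-s_i|^2+t_i^2)/2\sigma^2},\qquad f(s)=F(s,0)=\sum_iy_i\varphi_i(s),\qquad G(s)=\sum_i\varphi_i(s).$$

**Lemma 4.2** *Whp $\sup_{a\in V}\sup_s|F(s,a(s))-f(s)|=o(1)$.*

**Proof.** By Chernoff's bound, whp every cube of a grid of side $\sigma$ contains at most $C(n\sigma^D+L)$ training points. For $z=(s,t)$, put $d_i=|z-x_i|/\sigma$. Since $1+|s|\le C(1+d_i)$, summing cube by cube gives
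$$(1+|s|)\,|\partial_tF(z)|\le\frac C\sigma\sum_i(1+d_i)d_ie^{-d_i^2/2}\le\frac{C(n\sigma^D+L)}\sigma .$$
By Lemma 2.3, the difference in question is at most $CK(\sigma^{D-1}+Ln^{-1/4})$, which tends to zero. □

Peaks can have nearly equal heights, so we also need a finer, pointwise comparison.

**Definition 4.3** *Let*
$$Q(s)=\sigma^{-2}\Big(\tau+\sum_i(|t_i|+\tau)\varphi_i(s)\Big).$$
*A* profile *of the sample is a continuous function $g$ with $|g-f|\le2\delta Q$ everywhere.*

The profiles form a convex set. If we change $t_i$ by at most $L^4/n$, the new value $\tilde\varphi_i$ satisfies
$$|\tilde\varphi_i-\varphi_i|\le o(1)\varphi_i+\zeta \tag{4}$$
uniformly. Indeed, when $|t_i|\le\sigma L$ their ratio is $\exp(O(L^5/(n\sigma)))$, and otherwise both are at most $\zeta$. The same division into cases gives
$$\delta Q\le o(1)(1+G). \tag{5}$$

**Lemma 4.4** *Changing each $t_i$ by at most $\delta$, with the labels held fixed, changes $f(s)$ by at most $2\delta Q(s)$. Whp, $s\mapsto F(s,a(s))$ is a profile for every $a\in V$.*

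**Proof.** During the change, the derivative of $\tilde\varphi_i$ in $t_i$ has absolute value at most $\sigma^{-2}(|t_i|+\delta)\tilde\varphi_i$. By (4), these bounds sum to at most $2Q(s)$.

Evaluating $F$ at $(s,a(s))$ amounts to changing each $t_i$ by $-a(s)$. So (2) gives the second claim for $|s|\le L$. For $|s|>L$, both $|F(s,a(s))|$ and $|f(s)|$ are at most $n\zeta\le\delta Q(s)$. □

## 5 When can two peaks tie?

We rule out ties by sliding the sample vertically. The slide is much larger than the set $V$, yet it barely changes the distribution of the sample. To achieve this, we slow it down near $Z_0$ and near $\partial\Omega$.

**Definition 5.1** *Let $\Omega_+$ and $\Omega_-$ be the parts of $\Omega$ above and below $Z_0$. For $x\in\Omega_\pm$, let $d(x)$ be the distance from $x$ to the nearer end of the vertical chord of $\Omega_\pm$ through $x$. Put $\chi(x)=\min(1,d(x)/\tau)$. We call $x$ a* bulk *point if $\chi(x)=1$, and a* rim *point otherwise.*

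*For measurable $\psi:\mathbb R^{D-1}\to\{-1,1\}$ and $0\le\varepsilon\le L^4/n$, the $\varepsilon$*-slide *is the map*
$$T_\varepsilon(s,t)=\big(s,\ t-\varepsilon\psi(s)\chi(s,t)\big).$$

Since $\varepsilon/\tau\le L^{-5}$, the slide maps each chord bijectively onto itself and preserves labels. The rim has volume at most $C\tau$, and bulk points have $|t|\ge\tau$.

**Lemma 5.2** *The laws of the sample and of its $\varepsilon$-slide are within total variation distance $CL^{-1/2}$.*

**Proof.** The derivative $J$ of $T_\varepsilon$ along a chord is 1 on the bulk and $1\pm\varepsilon/\tau$ on the rim, almost everywhere. Also, $\sqrt\rho$ is Lipschitz on $\Omega$. Changing variables along each chord, the squared Hellinger distance for one point is
$$\int\Big(\sqrt{\rho(x)}-\sqrt{\rho(T_\varepsilon x)J(x)}\Big)^2dx\le C\varepsilon^2+C\tau(\varepsilon/\tau)^2\le\frac C{nL}.$$
Squared Hellinger distance is subadditive over independent points, and its square root bounds the total variation distance. □

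Next we check that the bulk points, which move at full speed, control every high peak. Let $B(s)=\sum_{\text{bulk }i}|t_i|\varphi_i(s)$.

**Lemma 5.3** *For each $\theta>0$ there is $C_\theta$ such that whp $\sigma^2Q(s)\le C_\theta B(s)$ for all $s$ with $G(s)\ge1+\theta$.*

**Proof.** The bulk points contribute at most $2B(s)$ to $\sigma^2Q(s)$. We must bound the remaining terms.

*Case: $\sigma\le n^{-1/(8D)}$.* By (1), the expected number of rim points with $\tau\le|t_i|\le\sigma L$ is at most $Cn\tau\sigma L\to0$. The expected number of pairs with $|t_i|,|t_j|<\tau$ and $|s_i-s_j|\le2\sigma L$ is at most $C(n\tau)^2(\sigma L)^{D-1}\to0$.

So whp, for every $s$, at most one rim point has $\varphi_i(s)>\zeta$, and that point has $|t_i|<\tau$. If $G(s)\ge1+\theta$, the bulk contributes at least $\theta/2$ to $G(s)$, and hence $B(s)\ge\tau\theta/2$. Therefore
$$\sigma^2Q(s)\le4\tau+2B(s)\le(2+8/\theta)B(s).$$

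*Case: $\sigma>n^{-1/(8D)}$.* Put $\beta=n^{-3/(8D)}$. The set $x_i+\beta(\Omega_{y_i}-x_i)$ lies in $\Omega_{y_i}$ and has probability at least $cn^{-3/8}$. By Chernoff's bound, whp each of these $n$ sets contains at least $2\sqrt n$ training points. Whp there are at most $L^{10}$ rim points in all, so each set contains at least $\sqrt n$ bulk points $x_j$.

The condition $G(s)\ge1$ forces $|s|\le L$. Each such $x_j$ then satisfies
$$|t_j|\ge\max(\tau,(1-\beta)|t_i|)\ge\frac{|t_i|+\tau}3,\qquad \varphi_j(s)\ge e^{-CL\beta/\sigma^2}\varphi_i(s)\ge\frac{\varphi_i(s)}2.$$
Thus $(|t_i|+\tau)\varphi_i(s)\le6B(s)/\sqrt n$, and the rim points together contribute at most $B(s)$. Finally, $\tau\le\tau G(s)\le3B(s)$. So $\sigma^2Q(s)\le6B(s)$. □

**Lemma 5.4** *Fix $\theta>0$, nonempty sets $U,U'\subseteq\mathbb R^{D-1}$ and signs $y,y'$. Suppose that either*

- *$y'=-y$, or*
- *$y'=y$, $\operatorname{dist}(U,U')>0$ and $\sigma L\to0$.*

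*Then whp no profile $g$ satisfies*
$$\sup_U\,yg=\sup_{U'}\,y'g\ge1+\theta. \tag{6}$$

**Proof.** Say that a sample is *tied* if it has such a profile. In the first case take $\psi\equiv y$. In the second, take $\psi=y$ at points nearer to $U$ than to $U'$, and $\psi=-y$ elsewhere. We mark quantities computed from the slid sample by $\varepsilon$. Since labels are preserved,
$$\partial_\varepsilon f^\varepsilon(s)=\sigma^{-2}\sum_i\psi(s_i)\chi(x_i)\,|t_i^\varepsilon|\,\varphi_i^\varepsilon(s).$$

For $s\in U$, every term has sign $y$, except for terms with $|s_i-s|\ge\operatorname{dist}(U,U')/2\ge\sigma L$ in the second case. Those total at most $Cn\zeta/\sigma^2=o(Q(s))$. The same holds on $U'$ with sign $-y'$.

Assume that the original sample satisfies Lemma 5.3 with $\theta/2$. Keeping the bulk terms and using (4), we obtain, wherever $G(s)\ge1+\theta/2$,
$$y\,\partial_\varepsilon f^\varepsilon(s)\ge cQ(s)\ \text{ on }U,\qquad y'\partial_\varepsilon f^\varepsilon(s)\le-cQ(s)\ \text{ on }U'. \tag{7}$$
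By (4), $Q^\varepsilon=(1+o(1))Q$ uniformly. By (4) and (5), the condition $G(s)\ge1+\theta/2$ holds wherever a profile of any slid sample has absolute value at least $1+3\theta/4$.

Consider the slides $\varepsilon=jL\delta$ for integers $0\le j\le L$. Suppose that two of them, $\varepsilon_1<\varepsilon_2$, are tied, with profiles $g_1,g_2$ and heights $v_1,v_2$ in (6). At every $s\in U$ with $yg_1(s)\ge1+3\theta/4$, integrating (7) gives
$$yg_2(s)\ge yg_1(s)+(cL-5)\delta Q(s)\ge yg_1(s)+\delta\tau .$$
Hence $v_2>v_1$. The same argument on $U'$, starting from $g_2$, gives $v_1>v_2$. So at most one of these slides is tied.

Averaging over $j$ and using Lemma 5.2, the original sample is tied with probability at most $1/L+CL^{-1/2}+o(1)$. □

**Corollary 5.5** *Fix $\theta>0$. Whp, if $score(Z_0)\ge1+\theta$ then every best fit has margin zero.*

**Proof.** By Lemma 4.2, every $Z\in V$ then has score at least $1+\theta/2$. By Lemmas 4.1 and 4.4, a best fit of positive margin would give a profile with $\sup g=\sup(-g)\ge1+\theta/2$. Lemma 5.4 with $U=U'=\mathbb R^{D-1}$ excludes this. □

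## 6 Heavy pairs

We now find when peaks above 1 first appear. In this section $\sigma\to0$ is arbitrary again.

**Definition 6.1** *For $t,t'>0$ and $u\in\mathbb R^{D-1}$, let*
$$peak(t,t',u)=\max_{s}\Big(e^{-(|s|^2+t^2)/2}+e^{-(|s-u|^2+t'^2)/2}\Big).$$
*Let $\kappa_D$ be the volume of the set $\{peak>1\}\subset\mathbb R^{D+1}$. For $\lambda\in[0,\infty]$, put*
$$\Lambda=\lambda\,\kappa_D\int\rho(s,0)^2\,ds.$$

**Lemma 6.2** *We have $0<\kappa_D<\infty$. The set where $|\ln peak|\le\eta$ and $|(t,t',u)|\le4L$ has volume at most $CL^D\sqrt\eta$.*

**Proof.** Near the origin the peak is close to 2, so $\kappa_D>0$.

Suppose the sum exceeds 1 at $s$. Write its terms as $e^{-d^2/2}$ and $e^{-d'^2/2}$, and assume by symmetry that $d\le d'$. Then $d^2<2\ln2$, so $d^2/4\le1-e^{-d^2/2}<e^{-d'^2/2}$. Since $t\le d$ and $d'\ge|(u,t')|-2$, we get
$$t\le2\exp\big(-(|(u,t')|-2)_+^2/4\big).$$
The right side is integrable in $(u,t')$, so $\kappa_D<\infty$.

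Increasing both $t$ and $t'$ by $\alpha$ lowers $\ln peak$ by at least $\alpha^2/2$. So each line parallel to $(1,1,0)$ meets $\{|\ln peak|\le\eta\}$ in a set of diameter at most $C\sqrt\eta$. The last claim follows by Fubini's theorem. □

Put $R=L\max(\sigma,n^{-3/4})$. Two training points form a *close pair* if they are within $2R$ of each other and of $Z_0$. The *height* of a close pair with equal labels is $peak(|t_i|/\sigma,|t_j|/\sigma,(s_j-s_i)/\sigma)$. Such a pair is *heavy* if its height exceeds 1.

When $\lambda_n$ is bounded, $R\le CLn^{-2/(D+1)}$. The expected number of triples in which one point forms a close pair with both others is then at most
$$Cn^3R^{2D+1}\le CL^{2D+1}n^{-(D-1)/(D+1)}\to0. \tag{8}$$

**Lemma 6.3** *If $\lambda_n\to\lambda<\infty$, the probability that there is no heavy pair tends to $e^{-\Lambda}$.*

**Proof.** Rescale $t_i$, $t_j$ and $s_j-s_i$ by $\sigma$. By dominated convergence, a given pair is heavy with probability
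$$p=(2+o(1))\,\sigma^{D+1}\kappa_D\int\rho(s,0)^2ds,$$
where the factor 2 counts the classes. So the number $W$ of heavy pairs has $EW\to\Lambda$.

Each pair is independent of the collection of all pairs disjoint from it. The Chen–Stein bound [1, Theorem 1] therefore gives $|P(W=0)-e^{-EW}|\le n^3p^2+n^3q$, where $q$ is the probability that $\{1,2\}$ and $\{1,3\}$ are both heavy. The first term is $O(1/n)$, and the second tends to zero by (8). □

**Lemma 6.4** *Let $\lambda_n$ be bounded. Whp, if there is no heavy pair, then every $Z\in V$, with $\mu=margin(Z)$, satisfies*
$$(1-n\zeta)\,e^{-\mu^2/2\sigma^2}\le score(Z)\le(1+n\zeta)\,e^{-\mu^2/2\sigma^2}.$$

**Proof.** We may assume (2) and the following three statements, each of which holds whp.

- No point is in two close pairs. This follows from (8).
- No point with $|t_i|\le2\delta$ is in a close pair. The expected number of exceptions is at most $Cn^2\delta R^D\to0$.
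- If $\sigma<n^{-3/4}$, there are no close pairs, since $n^2R^{D+1}\to0$. If $\sigma\ge n^{-3/4}$, no height lies in $[\exp(-n^{-1/8}),1]$, since by Lemma 6.2 the expected number of exceptions is at most $C\lambda_nL^Dn^{-1/16}$.

Let $z\in Z$. Since $\mu\le\delta\ll R$, the points farther than $R$ from $z$ contribute at most $ne^{-R^2/2\sigma^2}\le n\zeta e^{-\mu^2/2\sigma^2}$ to $|F(z)|$. By (2), any two points within $R$ of $z$ form a close pair, so there are at most two such points.

One point, or two points of opposite labels, contribute at most $e^{-\mu^2/2\sigma^2}$ in absolute value. Two points of equal label can occur only if $\sigma\ge n^{-3/4}$. Each kernel is $(1/\sigma)$-Lipschitz and $z$ is within $\delta$ of $Z_0$, so these two contribute at most
$$\exp(-n^{-1/8})+2\delta/\sigma\le1-\delta/\sigma\le e^{-\mu^2/2\sigma^2}.$$
This proves the upper bound.

For the lower bound, let $x_i$ be a point nearest to $Z$, and let $z$ be its projection onto $Z$. Then $|t_i|\le2\delta$, so $x_i$ is the only point within $R$ of $z$. Its contribution has absolute value $e^{-\mu^2/2\sigma^2}$. □

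Thus, without heavy pairs, minimizing the score essentially means maximizing the margin. This holds even when $\sigma$ is polynomially larger than the margin.

**Lemma 6.5** *If $\lambda_n\to\lambda\in(0,\infty)$, then*
$$\lim_{\theta\downarrow0}\ \liminf_n P\big(score(Z_0)\ge1+\theta\big)\ge1-e^{-\Lambda}.$$
*If $\lambda_n\to\infty$, then whp $score(Z_0)\ge3/2$.*

**Proof.** *Case: $\lambda<\infty$.* A heavy pair attains its height at a point $z\in Z_0$ within $2\sigma$ of one of its members. By (8), whp no third point lies within $R$ of $z$. So $score(Z_0)$ is at least the height minus $n\zeta$. The expected number of heights in $(1,1+2\theta]$ is at most $C\operatorname{vol}\{1<peak\le1+2\theta\}$. This tends to zero with $\theta$, because $\kappa_D<\infty$. Now apply Lemma 6.3.

*Case: $\lambda=\infty$.* Fix $k$ disjoint closed balls in $\Omega$ centered on $Z_0$. In each, place on the order of $\sigma^{1-D}$ disjoint small balls of radius $\sigma/4$, also centered on $Z_0$.

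Within one large ball, count the pairs of training points that share a small ball. The mean is of order $\lambda_n$. The variance is at most $C\lambda_n+Cn^3\sigma^{2D+1}$, which is $o(\lambda_n^2)$. So whp every large ball contains such a pair.

Condition on all $(s_i,|t_i|)$, which determine these pairs. Choose one pair in each large ball, and let $z_1,\dots,z_k$ be the centers of their small balls. Condition also on the labels of all unchosen points. The $2k$ remaining labels are independent, and each takes either sign with probability at least $c$.

Suppose both labels of the $j$th pair agree in sign with the total contribution of the unchosen points at $z_j$. The other chosen pairs contribute $o(1)$ there, so $|F(z_j)|\ge2e^{-1/32}-o(1)>3/2$. The probability that this happens for no $j$ is at most $(1-c^2)^k$, where $c$ does not depend on $k$. Let $k\to\infty$. □

We can now prove the first main result.

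**Theorem 6.6** *In the setting of Section 2, let $\sigma\to0$ and $n^2\sigma^{D+1}\to\lambda\in[0,\infty]$. Let $\Lambda=\lambda\kappa_D\int\rho(s,0)^2ds$. Then*
$$P\Big(\text{every best fit has margin at least }\big(1-e^{-(\ln n)^2/4}\big)\gamma\Big)\to e^{-\Lambda},$$
$$P\big(\text{every best fit has margin zero}\big)\to1-e^{-\Lambda}.$$

**Proof.** The two events are disjoint. It is enough to show that each has at least the stated limiting probability.

For the first we may assume $\lambda<\infty$. By Lemma 6.3, the bounds of Lemma 6.4 hold with probability at least $e^{-\Lambda}-o(1)$. Comparing a best fit of margin $\mu$ with $Z^*$ then gives
$$\gamma^2-\mu^2\le2\sigma^2\ln\frac{1+n\zeta}{1-n\zeta}\le n\zeta.$$
By (2), $1-\mu/\gamma\le n^5\zeta\le e^{-L^2/4}$.

For the second we may assume $\lambda>0$, so that eventually $\sigma\ge n^{-3/4}$. Combine Lemma 6.5 with Corollary 5.5. □

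The Parzen estimate of $\rho$ converges in $L^1$, in probability, if and only if $\sigma\to0$ and $n\sigma^D\to\infty$ [4]. These conditions imply $\lambda_n=(n\sigma^D)(n\sigma)\to\infty$.

**Corollary 6.7** *In the setting of Section 2, for every sequence $\sigma_n$ that makes the Parzen estimate $L^1$-consistent, whp every best fit has margin zero.*

## 7 What replaces the maximal margin hyperplane?

Let $err(Z)$ be the probability that $Z$ misclassifies a fresh point from $\rho$. By Lemma 2.3, every separating hyperplane has error of order at most $1/n$, so we compare hyperplanes at that scale.

The point processes $\Pi_n=\{(s_i,nt_i)\}$ converge in distribution to the Poisson process $\Pi$ with intensity $\rho(s,0)\,ds\,dt$. We label its points by $y=\operatorname{sign}t$. Let $V_\infty$ be the set of affine $a$ with $y\,a(s)\le|t|$ at every point of $\Pi$. The proof of Lemma 2.3 shows that $V_\infty$ is almost surely bounded, and hence is a polytope cut out by finitely many points. We use the norm
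$$\|a\|=\int|a(s)|\,\rho(s,0)\,ds$$
on the $D$-dimensional space of affine functions.

**Lemma 7.1** *Fix $\bar s\in\mathbb R^{D-1}$ and a sign $\bar y$. Almost surely, $\bar y\,a(\bar s)$ has a unique minimizer $a_\infty$ in $V_\infty$. Its graph contains exactly $D$ points $(s_j,t_j)$ of $\Pi$, and there are $\alpha_j>0$ with*
$$\bar y\,(1,\bar s)=-\sum_{j=1}^D\alpha_jy_j\,(1,s_j). \tag{9}$$
*Moreover, $\|a_\infty\|$ has the Gamma$(D,1)$ distribution.*

**Proof.** Almost surely no $D+1$ points of $\Pi$ lie on one graph, and any $D$ of the vectors $(1,\bar s)$ and $(1,s)$, for $(s,t)\in\Pi$, are linearly independent. So an optimal vertex $a_\infty$ has exactly $D$ active constraints. Linear programming duality gives (9) with $\alpha_j\ge0$, and linear independence gives $\alpha_j>0$. For every $a\in V_\infty$ other than $a_\infty$,
$$\bar y\,\big(a(\bar s)-a_\infty(\bar s)\big)=\sum_j\alpha_j\big(|t_j|-y_ja(s_j)\big)>0. \tag{10}$$
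This proves uniqueness. It also shows that any feasible graph through $D$ points satisfying (9) is the minimizer.

A fixed $a$ is feasible when $\Pi$ has no point between its graph and $Z_0$. This has probability $e^{-\|a\|}$. Sum over $D$-tuples of points using the multivariate Mecke formula [5], and change variables from $(t_1,\dots,t_D)$ to $a$ by $t_j=a(s_j)$. We find that $a_\infty$ has density $\omega(a)e^{-\|a\|}$, where
$$\omega(a)=\frac1{D!}\int_{E(a)}\big|\det[(1,s_j)]_{j\le D}\big|\prod_j\rho(s_j,0)\,ds_j .$$
Here $E(a)$ is the set of tuples for which (9) holds with positive coefficients and $y_j=\operatorname{sign}a(s_j)$. This set is unchanged when $a$ is multiplied by a positive number. In polar coordinates, $\|a_\infty\|$ therefore has density proportional to $u^{D-1}e^{-u}$. □

The next lemma shows that the score selects such a linear objective, and that the objective is asymptotically independent of the constraints.

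**Lemma 7.2** *Let $\lambda_n\to\infty$ and $\sigma L\to0$. There are a sign $\bar y_n$ and a point $\bar s_n$, determined by the sample, with the following properties.*

- *For each $\eta>0$, whp, for every $a\in V$, every maximizer $s$ of $|F(s,a(s))|$ has $|s-\bar s_n|\le\eta$ and $\operatorname{sign}F(s,a(s))=\bar y_n$.*
- *The sequence $(\bar y_n,\bar s_n,\Pi_n)$ is tight. In every subsequential limit, the point process is independent of the first two coordinates.*

**Proof.** Let $I=\{i:|t_i|\le\delta\}$. Obtain $\bar f$ from $f$ by setting $t_i=0$ for $i\in I$, keeping the labels. Let $\bar s_n$ be the lexicographically first maximizer of $|\bar f|$, and let $\bar y_n$ be the sign of $\bar f$ there.

By Lemma 4.4, $\bar f$ is a profile. Also $\sup|\bar f-f|\le|I|\delta^2/\sigma^2=o(1)$ whp. By Lemmas 4.2 and 6.5, whp all the maxima in question are at least $3/2-o(1)$. They are therefore attained in a fixed bounded set, which gives tightness. Cover this set by finitely many cubes of diameter $\eta/3$.

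Suppose that the first property fails for some $a$ and some maximizer $s$, of sign $y'$. Take cubes $U\ni\bar s_n$ and $U'\ni s$. Then either $y'=-\bar y_n$ or $\operatorname{dist}(U,U')\ge\eta/3$. The difference
$$\sup_U\bar y_ng-\sup_{U'}y'g$$
is nonnegative for $g=\bar f$ and nonpositive for $g=F(\cdot,a(\cdot))$. So it vanishes for some convex combination of the two. That combination is a profile, uniformly within $o(1)$ of $\bar f$, and so it satisfies (6) with $\theta=1/4$. Lemma 5.4 excludes this whp for each of the finitely many choices of cubes and signs.

For independence, let $\mathcal F$ be generated by $I$, all the $s_i$ and $y_i$, and the $t_i$ with $i\notin I$. Then $(\bar y_n,\bar s_n)$ is $\mathcal F$-measurable. By (1), whp each segment $\{s_i\}\times[-\delta,\delta]$, $i\in I$, lies in $\Omega$. Given $\mathcal F$, the $|t_i|$ for $i\in I$ are then independent, with densities $(1+O(\delta))/\delta$ on $[0,\delta]$.

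For continuous $h\ge0$ of compact support, it follows that
$$E\big[e^{-\sum_ih(s_i,nt_i)}\,\big|\,\mathcal F\big]=\prod_{i\in I}(1-q_i),\qquad q_i=\frac{1+O(\delta)}{n\delta}\int_0^\infty\big(1-e^{-h(s_i,y_it)}\big)dt .$$
Since $n\delta\to\infty$, we have $\max q_i\to0$. By Chebyshev's inequality, $\sum q_i\to\iint(1-e^{-h})\rho(s,0)\,ds\,dt$ in probability. So the conditional Laplace functional converges in probability to that of $\Pi$, which is deterministic. This proves the independence. □

For comparison, we need one bound on the maximal margin hyperplane.

**Lemma 7.3** $\limsup_n\,n\,E\,err(Z^*)<D$.

**Proof.** We ignore the exponentially unlikely event that a class is missing. Let $v$ be the probability that a fresh point is misclassified by $Z^*$ or is closer to it than $\gamma$. Adding such a point changes the solution of the program that minimizes $|w|^2$ subject to $y_i(w\cdot x_i+b)\ge1$.

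By the optimality conditions and Carathéodory's theorem, the solution for $n+1$ points is determined by at most $D+1$ of them. Exchangeability gives $Ev\le(D+1)/(n+1)$.

Let $\rho_0=\int\rho(s,0)ds$. Over each $s$, one of the two vertical intervals of length $\gamma$ adjacent to $Z^*$ is classified correctly. So, by (2), whp
$$v-err(Z^*)\ge(1-o(1))\rho_0\gamma,$$
and the left side is always nonnegative.

Couple the processes so that $\Pi_n\to\Pi$ almost surely. Then
$$\liminf_n\, n\gamma\ge\gamma_\infty:=\sup_a\ \min_{(s,t)\in\Pi}\,y\,(t-a(s)).$$
The best constant $a$ achieves half the gap between the lowest positive and the highest negative point. This is the average of two exponential variables of mean $1/\rho_0$. These two points have different $s$, so a slight tilt does strictly better. Hence $\rho_0E\gamma_\infty>1$. By Fatou's lemma,
$$\limsup_n\, nE\,err(Z^*)\le D+1-\rho_0E\gamma_\infty<D.\qquad\square$$

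**Theorem 7.4** *In the setting of Section 2, let $n^2\sigma^{D+1}\to\infty$ and $\sigma\ln n\to0$. Then whp the best fit $\hat Z$ is unique and passes through exactly $D$ training points, and $n\,err(\hat Z)$ converges in distribution to Gamma$(D,1)$. Consequently,*
$$\limsup_n\,nE\,err(Z^*)<D\le\liminf_n\,nE\,err(\hat Z).$$

**Proof.** It suffices to prove the claims along a further subsequence of any given subsequence. By Lemma 7.2 and Skorokhod's representation, we may assume that $(\bar y_n,\bar s_n,\Pi_n)\to(\bar y,\bar s,\Pi)$ almost surely, with $\Pi$ independent of $(\bar y,\bar s)$. Apply Lemma 7.1 conditionally on $(\bar y,\bar s)$.

Let $\hat a$ be the affine function through the $D$ training points whose rescalings converge to the points on the graph of $a_\infty$. Then $n\hat a\to a_\infty$. For large $n$, all other constraints hold strictly at $\hat a$. For points with $n|t_i|$ bounded this follows from convergence, and for the rest it follows from the boundedness of $n\hat a$ over $\Omega$.

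The coefficients in (9) depend continuously on the points. So there is a random $\eta_0>0$ such that, for large $n$, they remain positive for these training points when $\bar s$ is replaced by any $s$ within $\eta_0$ of $\bar s_n$. As in (10),
$$\bar y_n\big(\hat a(s)-a(s)\big)<0\qquad\text{for all }a\in V\setminus\{\hat a\}\text{ and }|s-\bar s_n|\le\eta_0. \tag{11}$$
Apply the first part of Lemma 7.2 with a fixed $\eta$ so small that $\eta\le\eta_0$ with probability close to one. We conclude that whp, for every $a\in V\setminus\{\hat a\}$, each maximizer $s$ of $|F(s,a(s))|$ has sign $\bar y_n$ and satisfies (11).

At such a maximizer, $\nabla F$ is normal to the graph of $a$. By (3), $\partial_tF(s,a(s))>0$. Now move from $a$ toward $\hat a$ within the convex set $V$. The score is a maximum of smooth functions over a compact set, so its initial right derivative is
$$\max_{\text{maximizers }s}\ \partial_tF(s,a(s))\cdot\bar y_n\big(\hat a(s)-a(s)\big)<0.$$
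Thus $a$ is not a best fit, and $\hat Z$ is the graph of $\hat a$.

The error of $\hat Z$ is the mass between this graph and $Z_0$. Hence $n\,err(\hat Z)\to\|a_\infty\|$ in probability, and Lemma 7.1 gives the law. The final display follows from Fatou's lemma and Lemma 7.3. □

## 8 Conclusions and Future Work

For data from a positive Lipschitz density on a convex body, labeled by a hyperplane, we have found how far the theorem of Tong and Koller extends among vanishing smoothing parameters. The best fit has essentially maximal margin with probability tending to one exactly when $\sigma=o(n^{-2/(D+1)})$. This allows kernels much wider than the margin, but too narrow to estimate the density. Above the threshold the margin is zero. For $\sigma=o(1/\ln n)$ in that range, the additional smoothing also raises the expected test error, whose limiting law depends only on the dimension.

Our results concern fixed dimension and the score of [8], and they assume that the distribution has no gap between the classes. We do not treat the averaged criterion of [9]. When the dimension grows with $n$, close pairs become rare, and high peaks may instead come from many distant points acting together. It would be interesting to locate the threshold there. We also do not know whether the condition $\sigma\ln n\to0$ can be removed from Theorem 7.4.
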